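# Partial acceleration of Bayes map iterated filtering on log-concave likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated filtering can be accelerated by adding Nesterov momentum to its score estimate. The Bayes map version (IF2) has no momentum, but it carries a swarm of parameters from one iteration to the next. We ask how much acceleration the swarm supplies by itself. We consider concave log likelihoods with $L$-Lipschitz gradient and an initial level set of radius $R$. The form of IF2 we study perturbs once per iteration with variance at most $1/L$, uses unbiased likelihood estimates of bounded relative size, and averages its iterates. Put $\kappa=LR^2$ and fix the dimension and the accuracy. With $J\ge\kappa^\alpha$ particles, $\alpha>1/3$, the worst-case number of iterations is of exact order
$$\kappa^{2/3}(\log J)^{-1/3}+\kappa^{1/2}.$$
The swarm thus improves on the order $\kappa$ of gradient ascent. It needs exponentially many particles to reach the order $\kappa^{1/2}$, which momentum reaches with polynomially many. The threshold $1/3$ for $\alpha$ is sharp.

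## 1 Introduction

Iterated filtering maximizes a likelihood that can be simulated but not evaluated. In its original form [5, 6], the parameter is perturbed, the conditional mean of the perturbation estimates the score, and a gradient step is taken. The Bayes map version, IF2 [7], keeps the whole swarm of perturbed parameters and repeatedly reweights it. Nguyen [12] returned to the score estimate and added Nesterov momentum, obtaining accelerated iterated filtering (AIF). On the malaria benchmark of that paper, both AIF and IF2 were far ahead of the original method, although IF2 has no momentum term. This raises a question: *is the Bayes map already accelerated?*

The convergence theory of IF2 and its relatives [2, 7] is asymptotic and does not describe the effect of conditioning. Whiteley [19] proved contraction estimates for exact filters with log-concave likelihoods, and Malo et al. [9] gave general guarantees for population-based optimizers. The closest work is in population genetics. Following Tsimring, Levine and Kessler [17], it is predicted that a population of size $J$ on a *linear* fitness landscape adapts at a speed of order $(\log J)^{1/3}$; see [10]. Roberts and Schweinsberg [15] analyzed a corresponding branching Brownian motion rigorously. Our exponents come from this cube-root scaling. A general concave log likelihood is harder, because the swarm must follow a narrow ridge, and selection across the ridge is much stronger than selection along it. We know of no earlier determination of the iteration count in that setting.

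We make three contributions, all for the Bayes map with one perturbation per iteration. First, we prove a finite-particle upper bound that holds for every smooth concave log likelihood with bounded level sets, with no lower bound on the curvature. Second, we prove a speed limit for the swarm under any adaptive cooling schedule. Third, we show that in fixed dimension and at fixed accuracy, with perturbation variance at most $1/L$, these bounds match once $J\ge\kappa^\alpha$ with $\alpha>1/3$. For polynomially many particles the exponent of $\kappa$ is $2/3$, strictly between those of gradient ascent and Nesterov's method [11].

Section 2 describes the algorithm and the assumptions. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Background on the iterated Bayes map

Consider a latent variable model with log likelihood $\ell:\mathbb R^d\to\mathbb R$ and a starting value $\theta_0$.

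**Assumption 1.** The function $\ell$ is concave, has an $L$-Lipschitz gradient, and attains its maximum $\ell^*$ at $\theta^*$. The set $\{\theta:\ell(\theta)\ge\ell(\theta_0)-d\}$ lies in the ball $B(\theta^*,R)$.

We write $\kappa=LR^2$. For a Gaussian likelihood with $\ell^*-\ell(\theta_0)$ of order $d$, this is of order $d$ times the condition number of the information matrix.

**Assumption 2.** At each $\theta$ we can simulate $W=\xi e^{\ell(\theta)}$, where $\xi>0$, $\mathbb E\xi=1$ and $\|\xi\|_p\le\Xi$ for some $p\in[2,\infty]$. The law of $\xi$ may depend on $\theta$.

Importance sampling and the particle filter are the usual sources of unbiased estimates $W$. The following algorithm is IF2 with the data treated as a single block.

> **Algorithm 1 (iterated Bayes map).** Set $\Theta_{0,j}=\theta_0$ for $j=1,\dots,J$. For $m=0,\dots,2M-1$:
>
> 1. Simulate independent estimates $W_{m,j}$ at the points $\Theta_{m,j}$.
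> 2. Put $\nu_m=\sum_jW_{m,j}\delta_{\Theta_{m,j}}/\sum_jW_{m,j}$, and let $\bar\theta_m$ be its mean.
> 3. For each $j$ independently, draw a parent from $\nu_m$ and add $N(0,\tau_m^2I)$ noise to obtain $\Theta_{m+1,j}$.
>
> Return $\hat\theta_M=M^{-1}\sum_{m=M}^{2M-1}\bar\theta_m$.

Gradient-based iterated filtering restarts the swarm around a single point $y$ at each iteration. It draws independent $\zeta_j\sim N(0,I)$, simulates $W_j$ at $y+\tau\zeta_j$, and forms the score estimate [3, 6]
$$\hat s(y)=\tau^{-1}\sum\nolimits_jW_j\zeta_j\Big/\sum\nolimits_jW_j. \tag{2.1}$$

## 3 Iteration complexity of the Bayes map

In the first result, the free parameter $K$ acts as the logarithm of the surplus of particles.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose Assumptions 1 and 2 hold with $p<\infty$. Let $\epsilon,\delta\in(0,1]$ and $K\ge250d$. Use a constant scale $\tau_m=\tau\le\epsilon/(4d\sqrt L)$, and put $\rho=R/\tau$. If*
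$$M\ge C\left(\frac{\rho^{4/3}}{(K\epsilon)^{1/3}}+\frac K\epsilon\right),\qquad J\ge Cp\,\Xi^2e^{21K}\left(\frac\rho\epsilon\right)^{2/3}\left(\frac M\delta\right)^{2/p},$$
*then $\ell(\hat\theta_M)\ge\ell^*-\epsilon$ with probability at least $1-\delta$.*

The converse does not need concavity.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\ell$ be $G$-Lipschitz on $B(\theta_0,r)$ and let $\xi\equiv1$. Let the scales $\tau_m\le\tau$ be chosen by any rule that depends on the past. Put $\bar K=d+\log(JM/\delta)$, where $\delta\in(0,1]$. With probability at least $1-\delta$, all particles stay in $B(\theta_0,r)$ up to iteration $M$, provided that one of the following holds:*

*a)* $\ r\ge C\big(\tau\sqrt{M\bar K}+M\tau^{4/3}(G\bar K)^{1/3}\big)$;

*b)* $\ r\ge C\big(\tau\bar K\sqrt{(M+J)/\delta}+M\tau^2GJ\bar K^2\big)$.

Now fix $d$, $\epsilon\in(0,1]$ and $\Xi\ge1$, and take $p=\infty$. Define $M^*(\kappa,J)$ as the least $M$ for which some rule for choosing $\tau_m\le L^{-1/2}$ gives
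$$\mathbb P\{\ell(\hat\theta_M)\ge\ell^*-\epsilon\}\ge3/4$$
on every problem satisfying Assumptions 1 and 2. The cap on $\tau_m$ is the analogue of the step size bound $1/L$ for gradient methods.

**Theorem 3.** *For all large $\kappa$, the following hold with constants depending only on $d,\epsilon,\Xi$ and $\alpha$.*

*a) If $J\ge\kappa^\alpha$ with $\alpha>1/3$, then*
$$M^*(\kappa,J)\asymp\frac{\kappa^{2/3}}{(\log J)^{1/3}}+\kappa^{1/2}.$$

*b) If $J\ge C\kappa^{1/3}\log\kappa$, then $M^*\le C\kappa^{2/3}$. If $J\le\kappa^{1/3}$, then $M^*\ge c\kappa/(J\log^2\kappa)$.*

For comparison, consider a projected form of AIF. Start from $y_0=\theta_0$ and set
$$\theta_k=\mathrm{proj}_{B(\theta_0,R)}\big(y_{k-1}+\hat s(y_{k-1})/L\big),\qquad y_k=\theta_k+\tfrac{k-1}{k+2}(\theta_k-\theta_{k-1}). \tag{3.1}$$
The next statement is a routine consequence of the inexact gradient theory of [16].

**Proposition 1.** *Under Assumptions 1 and 2 there are $c,C>0$, depending only on $d,\epsilon,\Xi$, with the following property. If $\tau=c/(LR)$, $J\ge C\kappa^{5/2}$ and $M=\lceil\sqrt{8\kappa/\epsilon}\,\rceil$, then (3.1) gives $\ell(\theta_M)\ge\ell^*-\epsilon$ with probability at least $3/4$.*

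Three remarks are in order. First, the Bayes map attains order $\kappa^{1/2}$ only when $\log J$ is at least of order $\kappa^{1/2}$. Momentum therefore gives a polynomial advantage at every sufficiently large polynomial budget. Second, about $\kappa^{1/3}$ particles already deliver the exponent $2/3$, and a larger polynomial number gains only a logarithmic factor. With just two moments of $\xi$, Theorem 1 gives this exponent for $J\ge C\kappa$. Third, the acceleration concerns the number of sequential iterations as a function of $\kappa$. We do not claim optimal dependence on $\epsilon$ or $d$.

## 4 Examples

### 4.1 Toy example: a Gaussian likelihood

This example explains the exponents and is not used in the proofs. Let $\ell(\theta)=-\omega\theta^2/2$ with $\omega\tau^2$ small. With infinitely many particles the swarm is Gaussian, and its mean and variance satisfy
$$\theta_{m+1}=\frac{\theta_m}{1+\omega v_m},\qquad v_{m+1}=\frac{v_m}{1+\omega v_m}+\tau^2 .$$
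The variance settles near $\tau/\sqrt\omega$, so the mean contracts at rate $\tau\sqrt\omega$. Gradient ascent with step $\tau^2$ has rate $\tau^2\omega$. The square root appears because the swarm spreads out where the likelihood is flat.

Heuristically, a finite swarm cannot spread that far. On a slope $G$, the log likelihood accumulated by a lineage over $h$ iterations has variance of order $G^2\tau^2h^3$. A swarm of size $J$ follows the exact map only while this is below $\log J$. Its variance then stalls at $\tau^2h$, and its speed is $G\tau^2h\approx\tau^{4/3}(G\log J)^{1/3}$. With $G\approx1/R$, crossing distance $R$ takes about $(R/\tau)^{4/3}(\log J)^{-1/3}$ iterations.

### 4.2 A random effects model

Let $y_i\in\{-1,1\}$, $i\le n$, have conditional probability $\sigma(y_i(z_i^\top\theta+X_i))$. Here $\sigma$ is the logistic function and the $X_i$ are independent and uniform on $[-1,1]$. The log likelihood is concave by Prékopa's theorem [13], and we may take $L=\|\sum_iz_iz_i^\top\|/4$. Its level sets are bounded when the design has full rank and the data are not separated.

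Simulating the $X_i$ gives an unbiased $W$. Since $\log\sigma$ is 1-Lipschitz, $\xi\le e^{2n}$. As the covariates become collinear, $\kappa$ grows while $\Xi$ stays fixed, which is the regime of Theorem 3.

## 5 Conclusion

On smooth log-concave likelihoods, carrying the swarm between iterations gives a definite but incomplete acceleration: polynomially many particles can lower the exponent of $\kappa$ from $1$ to $2/3$, and no further.

Several questions remain. We have no matching upper bound for $J$ well below $\kappa^{1/3}$, and the particle requirement in Theorem 1 is exponential in $d$. The lower bounds in Theorem 3 are worst-case bounds for isotropic perturbations of variance at most $1/L$, so they do not exclude gains from preconditioning or from larger perturbations. Finally, IF2 for time series usually perturbs and resamples at every observation. Our upper bound uses reversibility and does not cover that version.

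## Appendix A. Proofs

We rescale so that $\tau=1$. For Theorem 1 we also translate so that $\theta^*=0$, and we put
$$f=\ell^*-\ell,\qquad F=f(\theta_0)+d,\qquad \lambda_*=d\sqrt L\le\epsilon/4 .$$
Here $L\le1$ is the rescaled constant. Convexity gives $\{f\le aF\}\subset B(0,a\rho)$ for $a\ge1$. Since $f(x)\le L|x|^2/2$, we have $F\le L\rho^2/2$. Hence $F\le\rho^2$ and $\rho\ge1/\epsilon$.

Let $P$ be the kernel $P(x,\cdot)=N(x,I)$, and let $\mu_m$ be the unweighted empirical measure of the $\Theta_{m,j}$. We will use the half ball
$$B^-(x)=\{y:|y-x|\le\sqrt d,\ \langle\nabla f(x),y-x\rangle\le0\}.$$
Its volume is at least 1, and $f\le f(x)+d/2$ on it.

We begin with seven lemmas. The first constructs a truncated reproductive value, an idea related to the weight functions of [4].

**Lemma 1.** *For $\lambda\ge\lambda_*$ there are functions $\phi_\lambda:\mathbb R^d\to(0,1]$, nondecreasing in $\lambda$, such that*
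$$\phi_\lambda=\min\{1,e^{\lambda-f}P\phi_\lambda\}.$$
*The functions $U_\lambda=-\log\phi_\lambda$ and $V_\lambda=-\log P\phi_\lambda$ are jointly convex in $(\lambda,x)$. Moreover $V_{\lambda_*}(0)\le d$, $\ V_\lambda-U_\lambda\le4d$, and $\phi_\lambda=1$ on $\{f\le\lambda-4d\}$.*

*Proof.* Iterate $g\mapsto\min\{1,e^{\lambda-f}Pg\}$ from $g=1$. The iterates decrease to a fixed point $\phi_\lambda$. This fixed point dominates every *subsolution*, meaning every $g$ with $0\le g\le\min\{1,e^{\lambda-f}Pg\}$. Monotonicity in $\lambda$ follows. Joint log-concavity is preserved by products, minima and limits. It is preserved by $P$ because marginals of log-concave functions are log-concave [13].

Let $g=e^{-c|x|^2/2}$ with $c=2\sqrt L$. Then
$$Pg=(1+c)^{-d/2}e^{-c|x|^2/(2+2c)},\qquad L+\frac c{1+c}\le c,\qquad (1+c)^{d/2}\le e^{\lambda_*}.$$
So $g$ is a subsolution at level $\lambda_*$. This gives positivity and $V_{\lambda_*}(0)\le\lambda_*\le d$.

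Suppose $f(x)\le\lambda-4d$. On $B^-(x)$ we have $P1_{B^-(x)}\ge(2\pi)^{-d/2}e^{-2d}\ge e^{-3d}$, so $1_{B^-(x)}$ is a subsolution. Hence $\phi_\lambda(x)=1$ and $V_\lambda(x)\le3d$. Finally, $V_\lambda-U_\lambda=\min\{V_\lambda,\lambda-f\}\le4d$. ∎

Fix $\lambda$ and drop it from the notation. On the closed set $\mathcal C=\{\phi=1\}$ we have $f\le\lambda$ and $V\le4d$. As in [19], we use a Doob transform,
$$\Pi g=P(\phi g)/P\phi .$$
Let $(X_k)$ be the Markov chain with kernel $\Pi$. The law $\Pi(x,\cdot)$ has mean $Tx=x-\nabla V(x)$ and covariance $I-\nabla^2V(x)$. Thus $0\preceq\nabla^2V\preceq I$, and $T$ is nonexpansive. Completing the square gives
$$\mathbb E_xe^{\langle u,X_1-x\rangle}=e^{|u|^2/2+V(x)-V(x+u)},\qquad\text{and so}\qquad\mathbb E_xe^{\langle u,X_1-Tx\rangle}\le e^{|u|^2/2}. \tag{A.1}$$

The next lemma is the source of the cube root.

**Lemma 2.** *Let $2\lambda_*\le\lambda\le5F$ and $V(x)\ge K$. Then, for an absolute constant $c>0$,*
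$$|\nabla V(x)|^2\ge a_0^2:=c\min\{K,\ \lambda,\ (K\lambda/\rho)^{2/3}\}.$$

*Proof.* Put $a=|\nabla V(x)|$. Suppose that $n$ satisfies $\mathbb P_x(X_1,\dots,X_n\notin\mathcal C)\ge1/2$. For small $s>0$, the ratio $r=\phi_{\lambda-s}/\phi_\lambda$ is at most 1, and $r\le e^{-s}\Pi r$ off $\mathcal C$. Iterating this inequality gives
$$e^{V_\lambda(x)-V_{\lambda-s}(x)}=\Pi r(x)\le\tfrac12+\tfrac12e^{-sn}.$$
The left derivative of $V$ in $\lambda$ is therefore at most $-n/2$. So the jointly convex function $V$ has a subgradient $(\sigma,\nabla V(x))$ at $(\lambda,x)$ with $\sigma\le-n/2$. The subgradient inequality at $(\lambda_*,0)$ gives $d\ge K+n(\lambda-\lambda_*)/2-a|x|$. Hence
$$a|x|\ge n\lambda/4. \tag{A.2}$$
In particular $\mathcal C$ is nonempty, since otherwise (A.2) would hold for every $n$.

Let $D$ be the distance from $x$ to $\mathcal C$. Convexity gives $aD\ge K-4d\ge K/2\ge d$, and we have $|x|\le5\rho+D$. We may assume $a^2\le K/16$, so that $8a\le D$. While $|X_k-x|<D$,
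$$\mathbb E\big[|X_{k+1}-x|^2\mid X_k\big]\le(|X_k-x|+a)^2+d\le|X_k-x|^2+4aD .$$
By optional stopping, the chain leaves this open ball within $n$ steps with probability at most $4na/D$. So (A.2) applies with $n=\lfloor D/(8a)\rfloor\ge D/(16a)$, and
$$a^2\ge\frac\lambda{64}\,\frac D{5\rho+D}\ge\frac\lambda{128}\min\Big\{1,\frac K{10a\rho}\Big\}.\qquad∎$$

We next need a Harnack inequality of Wang's type [18]. The proof uses a shifting argument as in [1].

**Lemma 3.** *For $g\ge0$ and $t\ge1$,* $\ (\Pi^tg(x))^{4/3}\le e^{2|x-y|^2/t}\,\Pi^t(g^{4/3})(y)$.

*Proof.* Let $u=x-x'$. By (A.1) and convexity of $V$,
$$\int\Big(\frac{d\Pi(x,\cdot)}{d\Pi(x',\cdot)}\Big)^4d\Pi(x',\cdot)=e^{6|u|^2+4V(x)-3V(x')-V(x'+4u)}\le e^{6|u|^2}.$$
Hölder's inequality then gives the case $t=1$.

We also use [8, Proposition 1.1]: a 1-strongly log-concave probability density and its normalized tilt by a function with $b$-Lipschitz logarithm can be coupled at distance at most $b$ almost surely. So $\Pi(x',\cdot)$ and $\Pi(y,\cdot)$ can be coupled at distance at most $|x'-y|$.

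Fix $b\ge0$. We show by induction that $(\Pi^kg(x))^{4/3}\le e^{2kb^2}\Pi^k(g^{4/3})(y)$ whenever $|x-y|\le kb$. Given $|x-y|\le(k+1)b$, choose $x'$ with $|x-x'|\le b$ and $|x'-y|\le kb$. Apply the case $t=1$ to $\Pi^kg$ at the points $x,x'$. Then apply the induction hypothesis along the coupling of $\Pi(x',\cdot)$ and $\Pi(y,\cdot)$. This completes the induction, and $b=|x-y|/t$ gives the lemma. ∎

**Lemma 4.** *Let $S=(U+V)/2$. For $t\ge60$ and all $x,y$,*
$$\Pi^te^S(x)\le\exp\{5d+V(y)+6|x-y|^2/t\}.$$

*Proof.* We may take $y$ to minimize the right side. With $b=|x-y|$, we then have $|\nabla V(y)|=12b/t$. Put $z=Ty$. Jensen's inequality gives $U(z)\le\log\Pi e^U(y)=V(y)$, and $\nabla^2V\preceq I$ gives $V(z)\le V(y)$. Using also that $T$ is nonexpansive,
$$S(z)\le V(y),\qquad|x-z|\le1.2\,b,\qquad|T^tx-z|\le13\,b. \tag{A.3}$$

Set $\bar S=S-S(z)$, $\gamma=1/100$, $\beta=\frac32(1-\gamma)$, and
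$$g(v)=\exp\{\beta\bar S(v)-3\gamma^2|v-z|^2/t\}.$$
The kernel $\Pi$ is reversible for the measure $e^{-2\bar S(v)}dv$, which is proportional to $\phi\,P\phi\,dv$. Apply Lemma 3 at the points $x,v$, use $2|x-v|^2\le4|x-z|^2+4|v-z|^2$, and integrate against this invariant measure:
$$(\Pi^tg(x))^{4/3}\int e^{-2\bar S(v)-4|v-z|^2/t}dv\le e^{4|x-z|^2/t}\int e^{-2\gamma\bar S(v)-4\gamma^2|v-z|^2/t}dv .$$
On the left, substitute $v=z+\gamma(v'-z)$. Convexity gives $\bar S(v)\le\gamma\bar S(v')$, so the left integral is at least $\gamma^d$ times the right one. Hence $\Pi^tg(x)\le\gamma^{-d}e^{3|x-z|^2/t}$. Since $\beta\ge5/4$, Hölder's inequality with exponent $\beta$ yields
$$\Pi^te^{\bar S}(x)\le\gamma^{-d}e^{3|x-z|^2/t}\ \mathbb E_xe^{12\gamma^2|X_t-z|^2/t}. \tag{A.4}$$

To bound the last factor, average (A.1) over $u\sim N(0,I/s)$ with $s>1$. Since $T$ is nonexpansive,
$$\mathbb E_xe^{|X_k-T^kx|^2/(2s)}\le\Big(\frac s{s-1}\Big)^{d/2}\mathbb E_xe^{|X_{k-1}-T^{k-1}x|^2/(2s-2)} .$$
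Taking $s=t+k$ for $k=t,\dots,1$ gives $\mathbb E_xe^{|X_t-T^tx|^2/(4t)}\le2^{d/2}$. By (A.3), the last factor of (A.4) is then at most $2^{d/2}e^{b^2/t}$. The lemma follows from $100\sqrt2<e^5$ and $3(1.2)^2+1<6$. ∎

Put $w=e^{\lambda-f}$ and define $Qg=e^{V-U}Pg=\phi\,\Pi(g/\phi)$. Then $Q\phi=\phi$. Also $e^{V-U}\le w$, with equality off $\mathcal C$. For a large absolute constant $C_1\ge61$, let
$$h(\lambda)=\big\lceil C_1\big(1+K/\lambda+K^{1/3}(\rho/\lambda)^{2/3}\big)\big\rceil .$$

**Lemma 5.** *Let $2\lambda_*\le\lambda\le5F$. Then $Q^t1\le e^{240d}$ for all $t$. For $h\ge h(\lambda)$,*
$$Q^h1\le e^{-6K}+e^{3K}\phi .$$

*Proof.* For $t\le60$, use $e^{V-U}\le e^{4d}$. For $t\ge60$, note that $Q^{t+1}1=\phi\,\Pi^te^V$ and $V\le S+2d$. Lemma 4 gives
$$Q^{t+1}1(x)\le\exp\{7d-U(x)+V(y)+6|x-y|^2/t\}. \tag{A.5}$$
The choice $y=x$ proves the first claim.

For the second claim, take $y=x$ if $V(x)\le K$. Otherwise follow the gradient flow of $V$ from $x$ to a point $y$ with $V(y)=\max\{K,V(x)-8K\}$. Lemma 2 gives $|x-y|\le8K/a_0$. For $C_1$ large and $t=h-1$, it follows that $6|x-y|^2/t\le K$. If $V(y)\le K$, the exponent in (A.5) is at most $3K-U(x)$. Otherwise it is at most $11d-7K\le-6K$. ∎

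We now turn to the particles. Put $H=2h(\epsilon/2)$ and $\eta=e^{-10K}$. Consider a martingale started at 0 with at most $2HJ$ increments, each of $L^p$ norm at most $2\Xi/J$. We call the event that it stays in $[-\eta/2,\eta/2]$ a *test*. Martingale differences satisfy $\|\sum d_i\|_p^2\le(p-1)\sum\|d_i\|_p^2$ [14]. By Doob's inequality, a test therefore fails with probability at most
$$\big(32p\,\Xi^2H/(J\eta^2)\big)^{p/2}. \tag{A.6}$$

Consider a window of $h\le H$ iterations. Condition on the swarm at its start and relabel that time as 0. Define
$$Z_0=1,\qquad Z_{s+1}=Z_s\,J^{-1}\sum\nolimits_j\xi_{s,j}\,w(\Theta_{s,j}),\qquad Z^*=\max_{s\le h}Z_s .$$

**Lemma 6.** *Let $u\le h$. Let $g_0,\dots,g_u$ be nonrandom functions with $|g_s|\le1$ and $g_s\le wPg_{s+1}$. There is a test on whose success*
$$Z_u\,\mu_ug_u\ge Z_r\,\mu_rg_r-\eta Z^*\qquad\text{for all }r\le u.$$

*Proof.* We have $Z_{s+1}\nu_sPg_{s+1}\ge Z_sJ^{-1}\sum_j\xi_{s,j}g_s(\Theta_{s,j})$. Therefore
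$$Z_{s+1}\mu_{s+1}g_{s+1}-Z_s\mu_sg_s\ge Z_s\sum_j\frac{(\xi_{s,j}-1)g_s(\Theta_{s,j})}J+Z_{s+1}\sum_j\frac{g_{s+1}(\Theta_{s+1,j})-\nu_sPg_{s+1}}J .$$
Listed in their order of simulation, the summands are martingale differences with predictable coefficients $Z_s$ or $Z_{s+1}$. Divide each coefficient by the running maximum of $Z$ at its index. The resulting martingale $N$ defines a test. Since the running maximum is nondecreasing, summation by parts bounds any block of the original sum by $2Z^*\max|N|\le\eta Z^*$. ∎

**Lemma 7.** *Let $2\lambda_*\le\lambda\le5F$, $\ h(\lambda)\le h\le H$ and $\lambda\le\lambda^+\le\lambda+K/h$. Suppose $\mu_0\phi_{\lambda^+}\ge e^{-4K}$. On the success of $h+3$ tests,*
$$\mu_h\phi_\lambda\ge e^{-4K}\qquad\text{and}\qquad h^{-1}\sum\nolimits_{s<h}f(\bar\theta_s)\le2\lambda .$$

*Proof.* Write $Y_u=Z_u\mu_u\phi$, so that $Y_u\le Z_u$. We apply Lemma 6 to three kinds of sequence.

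First, for each $1\le u\le h$, take $g_s=\phi-e^{-K}Q^{u-s}1$. Then $|g_s|\le1$, and on $\mathcal C$ we have $Pg_{s+1}\ge e^{-4d}-e^{240d-K}\ge0$. Hence $wPg_{s+1}\ge Qg_{s+1}=g_s$ everywhere, and
$$Z_u\le\mu_0Q^u1+e^K(Y_u+\eta Z^*). \tag{A.7}$$
Second, take $g_s=\phi$. This gives
$$Y_u\le Y_h+\eta Z^*\qquad(0\le u\le h). \tag{A.8}$$
Third, take $g_s=e^{-(\lambda^+-\lambda)(h-s)}\phi_{\lambda^+}$. This gives
$$Z_h\ge e^{-5K}-\eta Z^*. \tag{A.9}$$

By (A.7), (A.8) and Lemma 5, $Z^*\le e^K(1+Z_h+2\eta Z^*)$. So $Z^*\le2e^K(1+Z_h)$. Substituting in (A.9) gives $Z_h\ge\frac12e^{-5K}$, and hence $Z^*\le6e^{6K}Z_h$. Now use (A.7) at $u=h$, the second bound of Lemma 5, and (A.8) at $u=0$:
$$Z_h\le e^{-6K}+2e^{3K}(Y_h+\eta Z^*)\le14e^{-K}Z_h+2e^{3K}Y_h .$$
Thus $\mu_h\phi=Y_h/Z_h\ge e^{-4K}$.

Let $\bar\xi_s=J^{-1}\sum_j\xi_{s,j}$. By Jensen's inequality,
$$f(\bar\theta_s)\le\log\nu_s(e^f)=\log\bar\xi_s+\lambda-\log(Z_{s+1}/Z_s).$$
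One more test ensures $\sum_s\log\bar\xi_s\le\sum_s(\bar\xi_s-1)\le\eta$. Summing over $s$ gives $\sum_sf(\bar\theta_s)\le h\lambda+6K\le2h\lambda$. ∎

### A.1 Proof of Theorem 1

The argument has three phases and uses at most $8M$ tests. Since $\rho\ge1/\epsilon$, we have $H\le CK(\rho/\epsilon)^{2/3}$. By (A.6) and the condition on $J$, all the tests succeed with probability at least $1-\delta$. We work on that event. Write
$$M_0=\rho^{4/3}(K\epsilon)^{-1/3}+K/\epsilon .$$

*Phase 1: reaching a moderate level.* Put $\Lambda=60\rho\sqrt K$, and skip this phase if $F\le\Lambda$. Otherwise $\gamma=\sqrt K/(10\rho)<1$ and $2K\le F$. Suppose $\Lambda\le\lambda\le F$ and $\mu_m\{f\le\lambda\}\ge e^{-K}$. This holds at $m=0$ with $\lambda=F$. Two tests give
$$\bar\xi_m\le2,\qquad J^{-1}\sum\nolimits_j\xi_{m,j}1\{f(\Theta_{m,j})\le\lambda\}\ge e^{-K}/2 .$$
It follows that $\nu_m\{f>\lambda+2K\}\le4e^{-K}\le1/2$.

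If $f(x)\le\lambda+2K$, then $|x|\le2\rho$, so $x'=(1-\gamma)x$ is within $\sqrt K/5$ of $x$. On $B^-(x')$ we have
$$f\le(1-\gamma)\lambda+3K\le(1-\gamma/2)\lambda .$$
Also $P(x,B^-(x'))\ge e^{-2d-K/25}\ge e^{-K/2}$. A third test now gives $\mu_{m+1}\{f\le(1-\gamma/2)\lambda\}\ge e^{-K}$.

Because $F\le\rho^2$, the level falls below $\Lambda$ within $C(\rho/\sqrt K)\log(\rho/\sqrt K)\le CM_0$ iterations. Whether or not the phase was skipped, the swarm then gives mass at least $e^{-K}$ to $\{f\le F_1\}$, where $F_1=\min\{F,\Lambda\}\ge d$. By Lemma 1, $\mu_m\phi_\lambda\ge e^{-K}$ for every $\lambda\ge5F_1$.

*Phase 2: descent.* Put $\lambda_1=\epsilon/2$ and $\lambda_{i+1}=\lambda_i+K/h(\lambda_i)$. Let $n$ be the first index with $\lambda_{n+1}\ge5F_1$. For $i=n,\dots,1$, apply Lemma 7 with $\lambda=\lambda_i$, $\lambda^+=\lambda_{i+1}$ and $h=h(\lambda_i)$. At the end, $\mu_m\phi_{\epsilon/2}\ge e^{-4K}$.

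Since $\lambda_{i+1}\le2\lambda_i$, this phase lasts
$$\sum_{i\le n}\frac{h(\lambda_i)^2}K(\lambda_{i+1}-\lambda_i)\le\frac CK\int_{\epsilon/2}^{10F_1}h(\lambda)^2d\lambda\le C\Big(\frac{F_1}K+M_0\Big)$$
iterations. Moreover $F_1/K\le60\rho/\sqrt\epsilon\le60M_0$, by the weighted arithmetic–geometric mean inequality.

*Phase 3: averaging.* If the constant in the theorem is large enough, the first two phases end by time $M/2$. In particular $h(\epsilon/2)\le M/2$. Divide the remaining time before $M$, and separately the interval $[M,2M)$, into windows with lengths in $[h(\epsilon/2),H]$. Apply Lemma 7 to each window in turn with $\lambda=\lambda^+=\epsilon/2$. The average of $f(\bar\theta_m)$ over each window is at most $\epsilon$. By convexity, $f(\hat\theta_M)\le\epsilon$. ∎

### A.2 Proof of Theorem 2

Take $\tau=1$. Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^d$ points. Then $|v|>b$ implies $\langle u,v\rangle>b/2$ for some $u\in\mathcal N$.

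*Part a).* Put
$$h=\min\{M,\lceil(\bar K/G^2)^{1/3}\rceil\},\qquad b=25\sqrt{h\bar K},\qquad s=b/(2h).$$
Then $2Gb(h-1)\le75\bar K$. Consider a window of $h$ iterations, and a particle $x$ present at its start with $B(x,b)\subset B(\theta_0,r)$. For $u\in\mathcal N$, let $A_t$ be the average of $e^{s\langle u,\Theta-x\rangle}$ over the descendants $\Theta$ of $x$ after $t$ steps. Set $A_t=0$ if there are none.

Given which offspring choose a parent in this family, those offspring are independent draws from the family's own weighted mixture. While the family stays in $B(x,b)$, its weights differ by a factor of at most $e^{2Gb}$. At the first step it has only one member. So
$$A_t\exp\{-2Gb(t-1)_+-s^2t/2\}$$
is a supermartingale up to the first exit from $B(x,b)$. An exit forces $A_t\ge e^{sb/2}/J$ for some $u$. Its probability is therefore at most
$$5^dJ\exp\{75\bar K-b^2/(8h)\}\le5^dJe^{-3\bar K}.$$

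Take a union bound over the $J$ families in each of the $\lceil M/h\rceil$ successive windows. With probability at least $1-\delta$, no particle travels farther from $\theta_0$ than
$$\lceil M/h\rceil b\le50\big(\sqrt{M\bar K}+M(G\bar K)^{1/3}\big)\le r.$$

*Part b).* Now put $b=16\bar K\sqrt J$ and $s=1/(2\sqrt J)$. If $Gb>1/(8J)$, then $(G\bar K)^{1/3}\le CGJ\bar K$ and part a) applies. So assume $Gb\le1/(8J)$.

Let $\sigma$ be the first time that the swarm has diameter greater than $b$ or has a particle outside $B(\theta_0,r)$. For $u\in\mathcal N$, put
$$D_m=J^{-2}\sum\nolimits_{i,j}e^{s\langle u,\Theta_{m,i}-\Theta_{m,j}\rangle}.$$
Before $\sigma$ we have $\nu_m\le e^{Gb}\mu_m$. So the conditional mean of $D_{m+1}$ is at most
$$J^{-1}+(1-J^{-1})e^{2Gb+s^2}D_m\le J^{-1}+e^{-1/(2J)}D_m .$$
By induction, $\mathbb E[D_m;m\le\sigma]\le3$. Hence the probability that $\sigma\le M$ and the diameter at time $\sigma$ exceeds $b$ is at most $3M5^dJ^2e^{-sb/2}\le\delta/2$.

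Before $\sigma$, the mean of $\mu_m$ has drift at most $(e^{Gb}-1)b\le2Gb^2$ per step. Its martingale increments have total variance at most $(b^2+d)/J\le2b^2/J$ per step. Apply Doob's inequality. Outside a further event of probability $\delta/2$, every particle up to time $\min\{\sigma,M\}$ lies within distance
$$b+2MGb^2+2b\sqrt{M/(J\delta)}\le r$$
of $\theta_0$. Thus $\sigma>M$. ∎

### A.3 Proof of Theorem 3

*Upper bounds.* In Theorem 1 take $\tau=\epsilon/(4d\sqrt L)$, $\delta=1/4$ and $p=\log\kappa$. Then $\rho\asymp\sqrt\kappa$. For $M\le\kappa$, the condition on $J$ follows from $J\ge Ce^{21K}\kappa^{1/3}\log\kappa$. For part b), take $K=250d$. For part a), take $K=\min\{c_\alpha\log J,\sqrt\kappa\}$ with $0<21c_\alpha<1-1/(3\alpha)$.

*Lower bounds.* Scale so that $L=1$. Take
$$\ell(\theta)=-32d|\theta|^2/R^2,\qquad|\theta_0|=R/2,\qquad\xi\equiv1 .$$
Assumption 1 holds when $\kappa=R^2\ge64d$. Let $r=R/4$. On $B(\theta_0,r)$ we have $2d\le\ell^*-\ell\le18d$, and $\ell$ is Lipschitz with $G=48d/R$. So the algorithm fails whenever all the $\bar\theta_m$ lie in this ball.

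Apply Theorem 2 with horizon $2M$ and $\delta=1/2$.

- If $J\le\kappa^{1/3}$, condition b) holds for $M\le c\kappa/(J\log^2\kappa)$.
- If $J\ge\kappa^{1/3}$ and $\log J\le\sqrt\kappa$, then $\bar K\asymp\log J$, and condition a) holds for $M\le c\kappa^{2/3}(\log J)^{-1/3}$.

It remains to show that $M^*\ge c\sqrt\kappa$ for every $J$. Let
$$\Psi(x)=\sum\nolimits_{i\le d}2\cosh(x_i-\theta_{0,i})\ge e^{|x-\theta_0|/\sqrt d}.$$
As long as $\mu_m\Psi\le\frac12e^{r/\sqrt d}$, at least half the particles lie in the ball, so $\nu_m\le2e^{18d}\mu_m$. A perturbation multiplies the mean of $\Psi$ by at most $e^{1/2}$. Hence $e^{-20dm}\mu_m\Psi$ is a supermartingale up to the first failure of that condition.

With probability at least $3/4$, this supermartingale stays below $8d$. On that event, if $M\le cr$, the condition holds up to time $2M$. Jensen's inequality then gives $|\bar\theta_m-\theta_0|\le\sqrt d\log\nu_m\Psi\le r$ for all $m<2M$. ∎

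### A.4 Proof of Proposition 1

We use the original units. Let $e_k=\hat s(y_{k-1})-\nabla\ell(y_{k-1})$. Proposition 2 of [16], with exact projections, states that
$$\ell^*-\ell(\theta_M)\le\frac{2L}{(M+1)^2}\Big(R+\frac2L\sum_{k\le M}k|e_k|\Big)^2 .$$
It therefore suffices to have $|e_k|\le LR/(M(M+1))$ for all $k\le M$. This threshold is of order $\epsilon/R$.

Each query point $y$ is within $4R$ of $\theta^*$. For $c\le1$ we thus have $\tau|\nabla\ell(y)|\le4$, and $\tau^2L\le1$ because $\kappa\ge2d$. Consequently $w=e^{\ell(y+\tau\zeta)-\ell(y)}$ lies between $e^{-4|\zeta|-|\zeta|^2/2}$ and $e^{4|\zeta|}$. So $\mathbb Ew$ is bounded below, and $\xi w$ and $\xi w\zeta$ have bounded second moments.

Gaussian integration by parts gives $\mathbb E[w\zeta]=\tau\mathbb E[w\nabla\ell(y+\tau\zeta)]$. Hence $\mathbb E[w\zeta]/(\tau\mathbb Ew)$ is within $O(L\tau)$ of $\nabla\ell(y)$. Apply Chebyshev's inequality to the numerator and the denominator of (2.1), and take a union bound over $k$. With probability at least $3/4$,
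$$\max_k|e_k|=O\big(L\tau+\tau^{-1}\sqrt{M/J}\big)=R^{-1}\,O\big(c+c^{-1}\kappa\sqrt{M/J}\big).$$
Choose $c$ small and then $C$ large. ∎
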